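# Which Convergence Curves Are Possible for the Lanczos Method

Claude

*Autonomous unpublished manuscript*

**1.** The subject of this paper is the Lanczos method, in exact arithmetic, for the largest eigenvalue of a real symmetric matrix $A$ that is not a multiple of the identity. Let $f$ be a unit vector, let $H_k$ be the span of $f, Af,\dots,A^{k-1}f$, and let $\mu_k$ be the largest eigenvalue of the compression of $A$ to $H_k$. The relative errors

$$e_k=\frac{\lambda_{\max}-\mu_k}{\lambda_{\max}-\lambda_{\min}},\qquad k=1,2,\dots,$$

form the *convergence curve*. The *overlap* $b$ is the length of the projection of $f$ on the eigenspace of $\lambda_{\max}$; we assume $b>0$. The *gap* $\gamma$ is the distance from $\lambda_{\max}$ to the rest of the spectrum, divided by $\lambda_{\max}-\lambda_{\min}$. Kaniel [10] proved that

$$e_k\le b^{-2}\Big[T_{k-1}\Big(\frac{1+\gamma}{1-\gamma}\Big)\Big]^{-2},\tag{1.1}$$

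where $T_k$ is the Chebyshev polynomial. Paige [15] and Saad [17] refined this estimate, and Li [13] studied its sharpness. For a random $f$ and a matrix of order $n$, Kuczyński and Woźniakowski [12] obtained the gap-free bound $O(k^{-2}\log^2n)$. Urschel [21] gave nearly matching lower bounds at a prescribed step.

These upper bounds treat one step at a time. Kaniel also noticed that the steps are not independent: equality in the Chebyshev bound for conjugate gradients at one step forces termination at the next [10, Theorem 4.4]. This suggests the general question behind (1.1). *Which whole curves can occur for a given overlap and a given gap?*

Sections 2 and 3 are preparatory, and Section 4 answers the question up to absolute constants. To every sequence $1>e_1>\dots>e_N>0$ we attach two explicit numbers $W$ and $\Gamma$. Every problem whose curve begins with this sequence has

$$b^2\le W^{-1},\qquad \gamma\le\Gamma .$$

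Conversely, some matrix of order $N+1$ produces exactly this sequence with

$$b^2\ge W^{-8},\qquad\gamma\ge\Gamma/200 .$$

Thus the curve determines both the least possible value of $\log(1/b)$ and the largest possible gap, within constant factors. We do not claim that 8 and 200 are the best constants.

In Section 5 we prove the gap-free sum rule $\sum_k\min(\sqrt{e_k},ke_k)\le7\log b^{-2}$, and a converse up to constants. Section 6 gives a sharp constant for the geometric mean of $k^2e_k$ with respect to $dk/k$. For a random start and a fixed integer $d$, this mean over slightly fewer than $n^{1/d}$ steps stays bounded, so the factor $\log^2n$ disappears. Among all symmetric matrices of order $n$, the mean is asymptotically largest for the $d$-dimensional Poisson matrix.

Prescribed convergence has been studied for conjugate gradients [9], GMRES [8] and Arnoldi's method [6]. Scott [18] constructed starting vectors that delay the Lanczos method until its last step. False convergence is discussed in [16], and a posteriori bounds involving $b$ are given in [5]. I know of no earlier description of the curves compatible with given $b$ and $\gamma$.

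The upper estimates in Theorems 4.1, 4.3, 5.1, 5.2 and 6.1 hold, with the same proofs, for any bounded self-adjoint operator whose largest spectral value is an eigenvalue.

## 2. The Compressions $B_k$

Put $M=(\lambda_{\max}-A)/(\lambda_{\max}-\lambda_{\min})$, so that $0\le M\le I$. Let $\phi$ be the normalized projection of $f$ on the kernel of $M$. Fix $N$ with $e_N>0$.

None of $H_1,\dots,H_N$ is invariant, since an invariant one would contain $\phi$. Hence the orthonormal Lanczos vectors $q_1=f,q_2,\dots,q_{N+1}$ exist. In this basis the compression $B_k$ of $M$ to $H_k$ is tridiagonal, with nonzero off-diagonal entries $-\beta_1,-\beta_2,\dots$. Its least eigenvalue is $e_k$. By strict interlacing, $1>e_1>\dots>e_N$, and for $k\le N$ the eigenvalues of $B_k$ lie in $[e_k,1)$.

We have $q_k=\pi(M)f$, where the zeros of $\pi$ are the eigenvalues of $B_{k-1}$. So $(q_k,\phi)=b\pi(0)\ne0$, and we choose signs to make these numbers positive. Define

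$$m_k=\frac{(q_k,\phi)^2}{b^2},\quad u_k=(\sqrt{m_1},\dots,\sqrt{m_k})^T,\quad V_k=\|u_k\|^2,\quad c_k=(B_ku_k,u_k).$$

Then $V_1=1$ and $V_{N+1}\le b^{-2}$. Vectors are padded with zeros when necessary, and $\iota_k$ is the $k$th coordinate vector. The next two propositions are forms of the classical string representation [7] and of Wall's chain sequences [22].

**PROPOSITION 2.1.** *Let $k\le N+1$, $x=(g_j\sqrt{m_j})_{j\le k}$ and $g_{k+1}=0$. Then*

$$\|x\|^2=\sum_{j\le k}m_jg_j^2,\qquad (B_kx,x)=\sum_{j\le k}c_j(g_j-g_{j+1})^2.\tag{2.1}$$

*For $k\le N$,*

$$B_ku_k=\beta_k\sqrt{m_{k+1}}\;\iota_k,\qquad B_k^{-1}=(B_{k-1}^{-1}\oplus0)+c_k^{-1}u_ku_k^T.\tag{2.2}$$

*Proof.* Since $(Mq_j,\phi)=0$, the first $N$ entries of $B_{N+1}u_{N+1}$ vanish. This gives the first formula in (2.2), and $c_k=\beta_k\sqrt{m_km_{k+1}}$ for $k\le N$.

In the variables $g_j$, the form of $B_k$ has off-diagonal entries $-c_j$. Its row sums vanish except for the last, which is $c_k$. This is (2.1).

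By block inversion, $B_k^{-1}-(B_{k-1}^{-1}\oplus0)=vv^T/(v,\iota_k)$ with $v=B_k^{-1}\iota_k$. Substituting $v=u_k/(\beta_k\sqrt{m_{k+1}})$ completes the proof. ∎

The representation can be reversed. Positive numbers $m_1=1,m_2,\dots,m_{N+1}$ and $c_1,\dots,c_N$, with $c_{N+1}=0$, define through (2.1) a singular tridiagonal matrix $M\ge0$ of order $N+1$. The problem $A=-M$, $f=\iota_1$ has $b^{-2}=V_{N+1}$. Its error $e_k$ is the least eigenvalue of the leading $k\times k$ block of $M$, divided by $\|M\|$.

**PROPOSITION 2.2.** *There are positive numbers $m_1^+=1,m_2^+,\dots,m_N^+$ and $m_2^-,\dots,m_{N+1}^-$ with $m_{N+1}^-\le m_{N+1}$ and*

$$m_k=m_k^-+m_k^+\quad(2\le k\le N),\qquad \frac1{c_k}=\frac1{m_k^+}+\frac1{m_{k+1}^-}\quad(1\le k\le N).\tag{2.3}$$

*Conversely, let positive numbers $m_k^\pm$ with $m_1^+=1$ be given. Then (2.3), with $m_{N+1}=m_{N+1}^-$ and $c_{N+1}=0$, defines a matrix with $\|M\|=1$.*

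*Proof.* When $1/c=1/m^++1/m^-$, we have

$$m^+g^2+m^-\tilde g^2-c(g-\tilde g)^2=\frac{(m^+g+m^-\tilde g)^2}{m^++m^-}.$$

Start with $m_1^-=0$. Suppose the numbers up to $m_k^-$ have been found, and put $m_k^+=m_k-m_k^-$. Then $((I-B_k)x,x)$ is a sum of $k-1$ such squares and the term $(m_k^+-c_k)g_k^2$. The squares can be made to vanish with $g_k=1$. Hence $m_k^+>c_k$ for $k\le N$, which allows us to define $m_{k+1}^->0$. For $k=N+1$ we get $m_{N+1}\ge m_{N+1}^-$.

In the converse, the form of $I-M$ is a sum of $N$ squares in $N+1$ variables. It is therefore semidefinite and singular. ∎

## 3. A Concavity Property of Rank-One Perturbations

Let $X\ge0$ be a symmetric matrix whose largest eigenvalue $s_0>0$ is simple, and let $u$ not be orthogonal to the corresponding eigenvector. Put

$$F(t)=\big((t-X)^{-1}u,u\big)^{-1}.$$

This function maps $[s_0,\infty)$ increasingly onto $[0,\infty)$. For $s\ge s_0$, the matrix $X_s=X+F(s)uu^T$ has the simple largest eigenvalue $s$. Let $Z=Z(s)>0$ be the component of $u$ along its unit eigenvector. Let $t_i\in[0,s)$ be the other eigenvalues of $X_s$, and $a_i$ the corresponding components of $u$.

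**THEOREM 3.1.** *The function $Z$ is nondecreasing, the function $sZ$ is concave, and*

$$(sZ^2)'\ \ge\ Z\,(sZ)'=Z^2+\sum_i\frac{s\,a_i^2}{s-t_i}\ \ge\ \|u\|^2.\tag{3.1}$$

*Proof.* The rank-one resolvent formula gives

$$\frac1{F(t)-F(s)}=\big((t-X_s)^{-1}u,u\big)=\frac{Z^2}{t-s}+\sum_i\frac{a_i^2}{t-t_i}.$$

Comparing the first three Laurent coefficients at $t=s$, we find

$$Z^2=\frac1{F'},\qquad\sum_i\frac{a_i^2}{s-t_i}=-\frac{F''}{2F'^2},\qquad-\sum_i\frac{a_i^2}{(s-t_i)^2}=\frac{F''^2}{4F'^3}-\frac{F'''}{6F'^2}.$$

Differentiating $Z=F'^{-1/2}$ twice therefore yields

$$ZZ'=\sum_i\frac{a_i^2}{s-t_i},\qquad ZZ''=-3\sum_i\frac{a_i^2}{(s-t_i)^2}.$$

Now use $0<s-t_i\le s$. The first identity gives $Z'\ge0$ and (3.1). The two together give $sZ''\le-3Z'$, so $(sZ)''\le-Z'\le0$. ∎

*Remark.* The concavity of $F'^{-1/2}$ itself is familiar from the theory of monotone matrix functions [4]. The stronger statement about $sZ$ uses $X\ge0$.

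Write $s_k=1/e_k$, and let $Z_k>0$ be the component of $u_k$ along the unit eigenvector of $B_k$ belonging to $e_k$. Thus $bZ_k$ is the cosine of the angle between $\phi$ and the Ritz vector. We shall apply the theorem for $k<N$ with

$$X=B_k^{-1}\oplus0,\qquad u=u_{k+1}.\tag{3.2}$$

By (2.2), $F(s_{k+1})=1/c_{k+1}$ and $X_{s_{k+1}}=B_{k+1}^{-1}$. Hence $Z(s_k)=Z_k$ and $Z(s_{k+1})=Z_{k+1}$.

## 4. The Possible Convergence Curves

*Definition.* Let $1>e_1>\dots>e_N>0$. For $k<N$ put

$$\theta_k=\frac{e_{k+1}}{e_k},\qquad p_k=\frac{e_ke_{k+1}}{e_k-e_{k+1}}=\frac1{s_{k+1}-s_k},$$

and put $\theta_N=p_N=0$. Starting from $W_1=U_1=1$, define

$$W_{k+1}=\frac{W_k+p_kU_k}{1-e_k},\qquad U_{k+1}=\theta_kU_k+(1-\theta_k)W_{k+1},\qquad W=W_{N+1}.\tag{4.1}$$

Define also

$$h_k=\frac{e_k+p_k}{1-e_k},\qquad S_k=\sum_{j=k}^Nh_j,\qquad\Gamma=\min_{k\le N}\,e_k\Big(1+\frac1{S_k}\Big).\tag{4.2}$$

The numbers $W_k$ increase. The term $k=N$ shows that $\Gamma\le1$.

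**THEOREM 4.1.** *If the first $N$ errors are $e_1>\dots>e_N>0$, then $b^2\le W^{-1}$ and $\gamma\le\Gamma$.*

*Proof.* Fix $k\le N$. Let $e'=e_{k+1}$ if $k<N$, and $e'=0$ if $k=N$. The matrix $R=(I-B_k)(B_k-e')$ is positive definite. The matrix $(I-B_{k+1})(B_{k+1}-e')$ is positive semidefinite, and its leading block is $R-\beta_k^2\iota_k\iota_k^T$. Hence $\beta_k^2(R^{-1}\iota_k,\iota_k)\le1$. By (2.2), this says that

$$m_{k+1}\ge(B_k^2R^{-1}u_k,u_k).$$

The function $t^2/((1-t)(t-e'))$ equals $h_k$ at $t=e_k$, and is at least $e_k/(1-e_k)$ on $[e_k,1)$. Therefore

$$m_{k+1}\ge h_kZ_k^2+\frac{e_k}{1-e_k}(V_k-Z_k^2),\qquad\text{that is,}\qquad V_{k+1}\ge\frac{V_k+p_kZ_k^2}{1-e_k}.\tag{4.3}$$

For $k<N$, integrate (3.1) from $s_k$ to $s_{k+1}$ in the setting (3.2). This gives

$$Z_{k+1}^2\ge\theta_kZ_k^2+(1-\theta_k)V_{k+1}.$$

Since $V_1=Z_1=1$, induction yields $V_k\ge W_k$ and $Z_k^2\ge U_k$. Thus $b^{-2}\ge V_{N+1}\ge W$.

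Next, the $Z_j$ are nondecreasing, so (4.3) gives

$$b^{-2}\ge V_k+\sum_{j=k}^Nm_{j+1}\ge Z_k^2(1+S_k).$$

The squared component of the Ritz vector orthogonal to $\phi$ is therefore $1-b^2Z_k^2\ge S_k/(1+S_k)$. That component is orthogonal to the whole kernel of $M$, because the Ritz vector is a polynomial in $M$ applied to $f$. Hence $e_k\ge\gamma S_k/(1+S_k)$. ∎

For the converse we need a lower bound on the gap. We use the discrete Hardy inequality [14]: if $g_r=0$, then

$$\sum_{k=r+1}^{N+1}m_kg_k^2\le4\max_{r\le k\le N}\Big[(V_{N+1}-V_k)\sum_{j=r}^k\frac1{c_j}\Big]\;\sum_{j=r}^Nc_j(g_j-g_{j+1})^2.\tag{4.4}$$

**LEMMA 4.1.** *Let $M$ be as in the converse part of Proposition 2.2, and put $\sigma_k=1-V_k/V_{N+1}$. Then $\gamma\ge\frac18\min_{k\le N}e_k/\sigma_k$.*

*Proof.* Let $r$ be the least index with $V_r\ge V_{N+1}/2$. By the minimax principle, it suffices to bound the Rayleigh quotient from below on the subspace $g_r=0$. There the form splits into a part to the left of $r$ and a part to the right.

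If $r>1$, the quotient of the left part is at least $e_{r-1}\ge e_{r-1}/(2\sigma_{r-1})$. For $r\le k\le N$, formula (2.2) gives

$$s_kV_r\ge(B_k^{-1}u_r,u_r)\ge V_r^2\sum_{j=r}^k\frac1{c_j}.$$

So the bracket in (4.4) is at most $2\sigma_k/e_k$, which settles the right part. ∎

**THEOREM 4.2.** *For every sequence $1>e_1>\dots>e_N>0$ there are a symmetric matrix of order $N+1$ and a starting vector whose first $N$ errors are exactly $e_1,\dots,e_N$, and for which*

$$b^2\ge W^{-8},\qquad\gamma\ge\Gamma/200.$$

*Proof. The construction.* Put $m_1^+=1$ and $m_2^-=e_1/(1-e_1)$, so that $c_1=e_1$. Suppose that $k<N$ and that the numbers up to $m_{k+1}^-$ have been chosen so that $B_k$ has least eigenvalue $e_k$. Put

$$G_k=\big((s_{k+1}-B_k^{-1})^{-1}u_k,u_k\big)+\frac{m_{k+1}^-}{s_{k+1}},$$

$$m_{k+1}^+=\frac{2G_k}{1-e_{k+1}},\qquad m_{k+2}^-=\frac{1+e_{k+1}}{1-e_{k+1}}\,m_{k+1}^+ .$$

Then (2.3) gives $c_{k+1}=G_k+m_{k+1}^+/s_{k+1}$. This is the equation $F(s_{k+1})=1/c_{k+1}$ for (3.2). Hence $B_{k+1}$ has least eigenvalue $e_{k+1}$. By Proposition 2.2 the resulting matrix has norm 1, so it has the prescribed curve. We record that

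$$x_{k+1}:=m_{k+1}^++m_{k+2}^-=\frac{4G_k}{(1-e_{k+1})^2}.\tag{4.5}$$

*The overlap.* If $N=1$, then $b^{-2}=W$. Let $N\ge2$. Denote by $t_i$ the eigenvalues of $B_k^{-1}$ other than $s_k$, and by $a_i$ the corresponding components of $u_k$. Define $L_k\ge Z_k$ by

$$Z_kL_k=Z_k^2+\sum_i\frac{s_ka_i^2}{s_k-t_i}+m_{k+1}^-\ \ge\ V_k+m_{k+1}^-.\tag{4.6}$$

Expand $G_k$ in the eigenvectors of $B_k^{-1}$. The term belonging to $s_k$ is $p_kZ_k^2$. Replacing $s_{k+1}$ by $s_k$ in all the other terms gives

$$G_k\le p_kZ_k^2+e_kZ_k(L_k-Z_k).\tag{4.7}$$

Apply Theorem 3.1 to (3.2). By (3.1), the slope of $sZ$ is $L_k+m_{k+1}^+/Z_k$ at $s_k$, and $L_{k+1}-m_{k+2}^-/Z_{k+1}$ at $s_{k+1}$. Put $\bar L_k=L_k+x_{k+1}/Z_k$. Concavity and $Z_{k+1}\ge Z_k$ give

$$L_{k+1}\le\bar L_k,\qquad Z_{k+1}\le\theta_kZ_k+(1-\theta_k)\bar L_k.\tag{4.8}$$

We claim that

$$Z_k\le U_kW_k^3,\qquad L_k+\frac{4e_k(L_k-Z_k)}{(1-e_k)^2}\le\frac{W_k^4}{(1-e_k)^4}.\tag{4.9}$$

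For $k=1$ we have $Z_1=1$ and $L_1=1/(1-e_1)$. The second inequality then reduces to $3-7e_1+5e_1^2\ge0$, which is true.

Assume (4.9) for some $k<N$. By (4.5) and (4.7),

$$\bar L_k\le\frac{W_k^4+4W_k^3p_kU_k}{(1-e_k)^4}\le W_{k+1}^4 .$$

So (4.8) gives $Z_{k+1}\le U_{k+1}W_{k+1}^3$ and $L_{k+1}\le W_{k+1}^4$. The second part of (4.9) for $k+1$ follows, because

$$1+\frac{4e}{(1-e)^2}=\Big(\frac{1+e}{1-e}\Big)^2\le(1-e)^{-4}.$$

In particular $L_N\le W_N^4$. By (4.6), $b^{-2}=V_N+m_{N+1}^-\le L_N^2\le W^8$.

*The gap.* By Lemma 4.1, it suffices to prove $\Gamma\le25e_k/\sigma_k$ for every $k\le N$. This is clear if $e_k\ge\frac12$, so let $e_k<\frac12$. Write $V=V_{N+1}$. Then

$$V\sigma_k=m_{k+1}^-+\sum_{j=k}^{N-1}x_{j+1}.$$

The definition of $G_j$ shows that $G_j\le p_jV$. Hence, for $\max(1,k-1)\le j<N$,

$$x_{j+1}\le\frac{8Vp_j}{1-e_{j+1}}\le8Vh_j .$$

We shall also use that $0<\sigma\le\min(1,CS)$ implies $1+1/S\le(C+1)/\sigma$.

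Suppose first that $k\ge2$ and $e_k\ge e_{k-1}/2$. Since $m_{k+1}^-\le x_k$, we have $\sigma_k\le8S_{k-1}$. Thus $\Gamma\le9e_{k-1}/\sigma_k\le18e_k/\sigma_k$.

If $k\ge2$ and $e_k<e_{k-1}/2$, then $p_{k-1}\le2e_k$, so $m_{k+1}^-\le x_k\le16Vh_k$. If $k=1$, then $m_2^-\le h_1\le Vh_1$. In both cases $\sigma_k\le24S_k$, and so $\Gamma\le25e_k/\sigma_k$. ∎

Let $\mathcal C(b,\gamma)$ be the set of positive finite initial curves of all problems with overlap at least $b$ and gap at least $\gamma$. The two theorems say that

$$\mathcal C(b,\gamma)\ \subset\ \{\,W\le b^{-2},\ \Gamma\ge\gamma\,\}\ \subset\ \mathcal C(b^8,\gamma/200).\tag{4.10}$$

Up to this change of parameters, every valid estimate of the errors in terms of overlap and gap is therefore a consequence of Theorem 4.1.

A large value of $p_k$ means that the Ritz value has almost stopped although it is still wrong. The next theorem shows that the costs of separate episodes of false convergence multiply.

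**THEOREM 4.3.** *Let $k_1<\dots<k_r<N$, with $e_N>0$ and $e_{k_{i+1}}\le e_{k_i}/2$. Then*

$$\prod_{i=1}^r\Big(1+\frac{e_{k_i}e_{k_i+1}}{2(e_{k_i}-e_{k_i+1})}\Big)\le b^{-2}.$$

*Proof.* By (4.1), $U_k\ge1$ and $s_{k+1}U_{k+1}-s_kU_k=(s_{k+1}-s_k)W_{k+1}$. Summing gives $U_k\ge(1-e_k/e_j)W_{j+1}$ for $j<k$. Hence $W_{k_1+1}\ge1+p_{k_1}$, and

$$W_{k_{i+1}+1}\ge(1+p_{k_{i+1}}/2)\,W_{k_i+1}.$$

Now apply Theorem 4.1. ∎

*Example.* The curve $0.1,\ 0.0999,\ 0.01,\ 0.009999$ has $W\approx11575$ and $\Gamma\approx0.0101$. It can occur only if $b<0.0093$ and $\gamma<0.0102$. The single-step estimates given by $r=1$ in (5.1) below would allow $b=0.65$.

## 5. A Sum Rule

We now disregard the gap and the differences $e_k-e_{k+1}$, and ask only how large the errors can be simultaneously.

**THEOREM 5.1.** *For any integers $0=k_0<k_1<\dots<k_r$,*

$$\prod_{i=1}^r\cosh\Big(\big(2(k_i-k_{i-1})-1\big)\operatorname{artanh}\sqrt{e_{k_i}}\Big)\le\frac1b.\tag{5.1}$$

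*Proof.* Factors with $e_{k_i}=0$ may be omitted. So it suffices to show, for $0\le j<k\le N$, $l=k-j$ and $e=e_k$, that

$$V_{k+1}\ge V_{j+1}\cosh^2\alpha,\qquad\alpha=(2l-1)\operatorname{artanh}\sqrt e.$$

Let $\tilde B$ be $B_{k+1}$ with $c_{k+1}$ replaced by 0; this is the Gauss–Radau modification. Then $0\le\tilde B\le I$, its leading block is $B_k$, and $\tilde Bu_{k+1}=0$. The unit vector $x=u_{j+1}/\sqrt{V_{j+1}}$ has squared component $C=V_{j+1}/V_{k+1}$ in the kernel of $\tilde B$.

Define a real polynomial $\pi$ of degree $l-1$ by

$$Q(t)=(t-e)\pi(t)^2=T_{2l-1}\Big(\sqrt{\tfrac{t-e}{1-e}}\Big)^2 .$$

The last coordinate of $\pi(\tilde B)x$ vanishes, so $(Q(\tilde B)x,x)\ge0$. Also $Q\le1$ on $[0,1]$ and $Q(0)=-\sinh^2\alpha$. Hence $C\sinh^2\alpha\le1-C$, as required. ∎

**THEOREM 5.2.** *Every convergence curve satisfies*

$$\sum_{k\ge1}\min(\sqrt{e_k},\,ke_k)\le7\log b^{-2}.\tag{5.2}$$

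*Conversely, if $1\ge\epsilon_1\ge\dots\ge\epsilon_N>0$, there is a problem of order $N+1$ with $e_k\ge\epsilon_k/64$ for all $k\le N$ and*

$$\log b^{-2}\le8\sum_{k\le N}\min(\sqrt{\epsilon_k},\,k\epsilon_k).$$

*Proof.* Put $y_i=2^i\sqrt{e_{2^i}}$. Applying (5.1) to the indices $1,2,4,\dots$ gives $\sum_i2\log\cosh(y_i/2)\le\log b^{-2}$.

The function $t^{-1}\log\cosh t$ increases and $t^{-2}\log\cosh t$ decreases. So $2\log\cosh(y/2)\ge0.24\min(y,y^2)$. The terms $2^i\le k<2^{i+1}$ contribute at most $\frac32\min(y_i,y_i^2)$ to the sum in (5.2), which proves that inequality.

For the converse, put $\psi_k=\min(\sqrt{\epsilon_k},k\epsilon_k)$ and $a_k=\max_{k\le j\le N}\psi_j\le1$. If $j/2\le i\le j$, then $\psi_j\le2\psi_i$. Averaging over these $i$ gives $a_k\le4\sum_{i\ge k/2}\psi_i/i$, and therefore $\sum a_k\le8\sum\psi_i$.

Define a matrix $M$ by

$$V_1=1,\qquad V_{k+1}=(1+a_k)V_k,\qquad c_k=a_kV_k/8.$$

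Then $\log b^{-2}\le\sum a_k$. Since $4c_k\le\min(m_k,m_{k+1})$, we have $\sum c_j(g_j\pm g_{j+1})^2\le\sum m_jg_j^2$. In particular $\|M\|\le1$, so it suffices to bound the least eigenvalue of the leading block $B_k$.

By (2.2), $\operatorname{tr}B_k^{-1}=\sum_{j\le k}V_j/c_j\le8k/a_k$. Moreover, by Cheeger's argument [3],

$$\|x\|^2=\sum_{j\le k}V_j(g_j^2-g_{j+1}^2)\le\frac8{a_k}\sum_{j\le k}c_j|g_j^2-g_{j+1}^2|\le\frac8{a_k}(B_kx,x)^{1/2}\|x\|.$$

Thus $e_k\ge\max\big(a_k/(8k),\,a_k^2/64\big)\ge\epsilon_k/64$. ∎

*Remark.* If $f$ is uniform on the unit sphere of $\mathbb R^n$, the standard bound for one coordinate gives

$$\mathbb P(b^{-2}>n/\delta^2)\le\delta.\tag{5.3}$$

With any fixed probability, the whole sum in (5.2) is then $O(\log n)$. Adding the single-step bounds over $k\le n$ gives only $O(\log^2n)$.

## 6. The Slowest Matrices

Define $E_N$ by

$$\log E_N=\frac1{\log2N}\int_{1/2}^N\log\Big(2t\sqrt{e_{\lceil t\rceil}}\Big)\frac{dt}t,$$

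with $E_N=0$ if $e_N=0$. In a doubly logarithmic plot, the convergence curve has the same average height as the line $E_N^2/(4t^2)$. For $d>0$, put $\nu=d/2-1$ and let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$.

**THEOREM 6.1.** *For every $d>0$ there is a constant $C_d$ with the following property. If $K\ge1$ and $b^{-2}\le K(2N)^d$, then*

$$E_N\le j_\nu\exp\Big(C_d\,\frac{1+\log K}{\log2N}\Big).\tag{6.1}$$

*The constant $j_\nu$ cannot be replaced by a smaller one.*

The proof passes to a continuous string. Using Proposition 2.2, let $\rho$ be the step function on $(0,2N]$ whose value on $(i-1,i]$ is $\rho_i$, where $\rho_{2k-1}=m_k^+$ and $\rho_{2k}=m_{k+1}^-$. Then $\rho_1=1$ and $\int\rho\le b^{-2}$. Put

$$\omega(x)^2=\min_{g(x)=0}\ \int_0^x\rho g'^2\Big/\int_0^x\rho g^2 .$$

The function $\omega$ is nonincreasing. Writing $g(s)=-\int_s^xg'$ and rescaling, we see that $1/(x\omega(x))$ is the norm of the integral operator on $L^2(0,1)$ with kernel

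$$\big(\rho(xs)/\rho(xt)\big)^{1/2},\qquad0<s<t<1.\tag{6.2}$$

**LEMMA 6.1.** *For $k\le N$, $\omega(2k)=\arcsin\sqrt{e_k}$.*

*Proof.* Let $\alpha=\arcsin\sqrt{e_k}$. Let $g_1,\dots,g_k$ represent the lowest eigenvector in (2.1), with $g_{k+1}=0$. We may take $g_1,\dots,g_k$ positive, since $B_k^{-1}$ has positive entries. Set

$$g(2j-2)=g_j,\qquad g(2j-1)=\frac{m_j^+g_j+m_{j+1}^-g_{j+1}}{(m_j^++m_{j+1}^-)\cos\alpha},$$

and interpolate between integers by solutions of $g''=-\alpha^2g$. With $\rho_0=0$, the jump of $\rho g'$ at $i$ is $\alpha/\sin\alpha$ times

$$\rho_{i+1}\big(g(i+1)-g(i)\cos\alpha\big)+\rho_i\big(g(i-1)-g(i)\cos\alpha\big).$$

For odd $i$ this vanishes by definition. For $i=2j-2$, its product with $\cos\alpha$ is

$$c_j(g_{j+1}-g_j)+c_{j-1}(g_{j-1}-g_j)+e_km_jg_j=0,$$

where $c_0=0$. So $-(\rho g')'=\alpha^2\rho g$, with $g'(0)=0$, $g(2k)=0$ and $g>0$ on $[0,2k)$. A positive eigenfunction belongs to the lowest eigenvalue. ∎

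*Proof of Theorem 6.1.* We may assume $e_N>0$. Write $j=j_\nu$, and put

$$\Phi(s)=c\sqrt s\,J_\nu(js),\qquad\Psi(s)=c\sqrt s\,J_{\nu+1}(js).$$

These functions are positive on $(0,1)$. The differentiation formulas for Bessel functions give

$$j\int_s^1\Big(\frac st\Big)^{(d-1)/2}\Psi(t)\,dt=\Phi(s),\qquad j\int_0^t\Big(\frac st\Big)^{(d-1)/2}\Phi(s)\,ds=\Psi(t).\tag{6.3}$$

Hence $\Phi$ and $\Psi$ have equal $L^2$ norms, and we choose $c$ to make them 1. Then $j\,\Phi(s)(s/t)^{(d-1)/2}\Psi(t)$ is a probability density on $0<s<t<1$, with marginals $\Phi^2$ and $\Psi^2$.

Put $\chi(t)=\log\rho(t)-(d-1)\log t$. Test the operator (6.2) against $\Phi$ and $\Psi$, and apply Jensen's inequality to this density. The result is

$$2\log\frac{x\omega(x)}j\le\int_0^1\big(\Psi(s)^2-\Phi(s)^2\big)\chi(xs)\,ds.\tag{6.4}$$

The function $w=\Phi\Psi/j$ satisfies $w'=\Phi^2-\Psi^2$, $w(1)=0$ and $w(s)=O(s^d)$. So the right side of (6.4) equals $x\Lambda'(x)$, where

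$$\Lambda(x)=\int_0^xw(t/x)\chi(t)\frac{dt}t=\int_0^1w(s)\chi(xs)\frac{ds}s .$$

Write $w(s)/s=\tau q(s)$, with $q$ a probability density. Both $\tau$ and the finite number $\int q\log q$ depend only on $d$. Since $\rho=1$ on $(0,1]$,

$$\Lambda(2N)-\Lambda(1)=\tau\Big(\int_0^1q(s)\log\rho(2Ns)\,ds-(d-1)\log2N\Big).$$

By Jensen's inequality, the integral is at most $\log\big(b^{-2}/(2N)\big)+\int q\log q$. Integrating (6.4) now gives

$$2\int_1^{2N}\log\frac{x\omega(x)}j\,\frac{dx}x\le\tau\Big(\log K+\int_0^1q\log q\Big).$$

By Lemma 6.1, $\omega(2t)\ge\sqrt{e_{\lceil t\rceil}}$. This proves (6.1).

For sharpness, take $\rho_i=i^{d-1}$ in Proposition 2.2, so that $b^{-2}=O(N^d)$. As $x\to\infty$, the kernel (6.2) tends to $(s/t)^{(d-1)/2}$. It is dominated by a multiple of $1+(s/t)^{(d-1)/2}$, which is square integrable, so the operators converge in norm. By (6.3) and Schur's test, the limit has norm $1/j$. Hence $2k\sqrt{e_k}\to j$ and $E_N\to j$. ∎

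*Remark.* The step (6.4) is an instance of Kingman's logarithmic convexity for positive kernels [11]. Inequalities between volume growth and lowest eigenvalues have a long history in geometry [1]. Carron, Chen and Xiong [2] obtained sharp Bessel constants there, under a pointwise hypothesis on the eigenvalues of balls.

The *Poisson matrix* of order $n=r^d$ is the Kronecker sum of $d$ copies of the matrix $\operatorname{tridiag}(-1,2,-1)$ of order $r$.

**THEOREM 6.2.** *Fix an integer $d\ge1$. Let $n=r^d$ and $N=\lfloor r/\log^3r\rfloor$, and let $f$ be uniform on the unit sphere of $\mathbb R^n$. For every $\eta>0$, as $r\to\infty$,*

$$\mathbb P(E_N\le j_\nu+\eta)\to1,$$

*uniformly over all nonscalar real symmetric matrices of order $n$. For the Poisson matrix, $E_N\to j_\nu$ in probability.*

*Proof.* By (5.3), $b^{-2}\le n\log n$ with probability tending to one. The first assertion then follows from (6.1), with $\log K=O(\log\log r)$. It remains to bound $E_N$ from below for the Poisson matrix.

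Its eigenvalues are $4d(1-x(\vartheta))$, where

$$x(\vartheta)=\frac1d\sum_{i=1}^d\sin^2(\vartheta_i/2)$$

and each $\vartheta_i$ runs over $\pi/(r+1),\dots,r\pi/(r+1)$. We may replace the components of $f$ along the eigenvectors by independent standard normal variables $z_\vartheta$. Then $e_k\ge\xi_k-O(r^{-2})$, where

$$\xi_k=\min_{\deg P<k}\ \frac{\sum z_\vartheta^2\,x(\vartheta)P(x(\vartheta))^2}{\sum z_\vartheta^2\,P(x(\vartheta))^2}.$$

Let $\xi_k^\infty$ be the same minimum with the weighted sums replaced by means over the torus $[0,2\pi)^d$. We first show that $\xi_k/\xi_k^\infty\to1$ in probability, uniformly for $k\le N$.

Let $Q$ be $P(x)^2$ or $xP(x)^2$, with $\deg P<N$. This is a nonnegative trigonometric polynomial, even and of degree less than $2N$ in each variable. Its mean over the full grid of mesh $\pi/(r+1)$ equals its mean over the torus. In one variable, such a polynomial is at most $4N$ times its mean.

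Hence the grid hyperplanes $\vartheta_i\in\{0,\pi\}$ carry a fraction $O(N/r)$ of the sum, and a single point carries a fraction $O((N/r)^d)$. In particular, the mean of $Q$ over the eigenvalue grid is $1+O(N/r)$ times its mean over the torus.

With probability tending to one, all the $z_\vartheta^2$ are at most $4\log n$, so we may truncate them at that level. We use the matrix Chernoff inequality [20]. If independent matrices $0\le Y_i\le\kappa I$ of order $N$ satisfy $\sum\mathbb EY_i=I$, then

$$\mathbb P\Big(\Big\|\sum Y_i-I\Big\|\ge\delta\Big)\le2N\exp\big(-\delta^2/(3\kappa)\big),\qquad0<\delta<1.$$

Apply this to each of the two quadratic forms in $P$, in a basis orthonormal for its expectation. The bound for a single point gives $\kappa=O(\log^{-2}r)$. The failure probability tends to zero, which proves the claim.

We next estimate $\xi_k^\infty$. The density $v$ of $x(\vartheta)$ on the torus is a rescaled convolution of $d$ arcsine densities. It is symmetric about $\frac12$ and bounded below on compact subsets of $(0,1)$, and $v(x)\sim c\,x^\nu$ as $x\to0$.

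Given $0<\delta<\frac13$, put $v_0(x)=(1-\delta)c\,x^\nu(1-x)^\beta$, with $\beta$ so large that $v_0\le v$ on $(0,1)$. On some interval $(0,x_0)$ we also have $v_0\ge(1-3\delta)v$.

Let $\zeta_k$ be the least zero of the $k$th orthogonal polynomial for $v_0$. The asymptotic formula for the extreme zeros of Jacobi polynomials gives $4k^2\zeta_k\to j_\nu^2$ [19, Section 8.1]. If $P$ attains $\xi_k^\infty$ and $\int P^2v=1$, then

$$\xi_k^\infty\ge\int xP^2v_0\ge\zeta_k\int P^2v_0\ge\zeta_k(1-3\delta)\big(1-\xi_k^\infty/x_0\big).$$

Since $\delta$ is arbitrary, $\liminf4k^2\xi_k^\infty\ge j_\nu^2$. In particular, $k^2\xi_k^\infty$ is bounded below by a positive constant. Because $r^{-2}=o(N^{-2})$, we obtain $e_k\ge(1-o(1))\xi_k^\infty$ in probability, uniformly for $k\le N$. Taking the logarithmic mean completes the proof. ∎

For $d=1,2,3$, the extremal constants $j_\nu$ are $\pi/2$, $2.4048\ldots$ and $\pi$. Over the first $n/\log^3n$ steps, for example, the curve of any symmetric matrix with a random start lies on average below $(\pi^2/16+o(1))k^{-2}$, with probability tending to one. The second-difference matrix attains this constant.

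---

1. R. Brooks, "A relation between growth and the spectrum of the Laplacian," *Math. Z.*, v. 178, 1981, pp. 501–508.
2. G. Carron, B.-Y. Chen & Y. Xiong, "Type problem, the first eigenvalue and Hardy inequalities," preprint, 2024.
3. J. Cheeger, "A lower bound for the smallest eigenvalue of the Laplacian," *Problems in Analysis*, Princeton Univ. Press, 1970, pp. 195–199.
4. W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*, Springer, 1974.
5. J. L. M. van Dorsselaer, M. E. Hochstenbach & H. A. van der Vorst, "Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method," *SIAM J. Matrix Anal. Appl.*, v. 22, 2000, pp. 837–852.
6. J. Duintjer Tebbens & G. Meurant, "Any Ritz value behavior is possible for Arnoldi and for GMRES," *SIAM J. Matrix Anal. Appl.*, v. 33, 2012, pp. 958–978.
7. F. R. Gantmacher & M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.
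8. A. Greenbaum, V. Pták & Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, v. 17, 1996, pp. 465–469.
9. M. R. Hestenes & E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, v. 49, 1952, pp. 409–436.
10. S. Kaniel, "Estimates for some computational techniques in linear algebra," *Math. Comp.*, v. 20, 1966, pp. 369–378.
11. J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, v. 12, 1961, pp. 283–284.
12. J. Kuczyński & H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, v. 13, 1992, pp. 1094–1122.
13. R.-C. Li, "Sharpness in rates of convergence for the symmetric Lanczos method," *Math. Comp.*, v. 79, 2010, pp. 419–435.
14. L. Miclo, "An example of application of discrete Hardy's inequalities," *Markov Process. Related Fields*, v. 5, 1999, pp. 319–330.
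15. C. C. Paige, *The Computation of Eigenvalues and Eigenvectors of Very Large Sparse Matrices*, Ph.D. thesis, University of London, 1971.
16. B. N. Parlett, H. Simon & L. M. Stringer, "On estimating the largest eigenvalue with the Lanczos algorithm," *Math. Comp.*, v. 38, 1982, pp. 153–165.
17. Y. Saad, "On the rates of convergence of the Lanczos and the block-Lanczos methods," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 687–706.
18. D. S. Scott, "How to make the Lanczos algorithm converge slowly," *Math. Comp.*, v. 33, 1979, pp. 239–247.
19. G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
20. J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, v. 12, 2012, pp. 389–434.
21. J. C. Urschel, "Uniform error estimates for the Lanczos method," *SIAM J. Matrix Anal. Appl.*, v. 42, 2021, pp. 1423–1450.
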